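\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Rates in the Stable Limit Theorem for Expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holzmann and Klar showed that a sample expectile of i.i.d.\ data is asymptotically stable if the distribution is attracted to a stable law of index $1<\alpha<2$ and has no atom at the expectile. Under these assumptions we determine how fast the convergence can be in the Kolmogorov distance. For the mean, the approximation can be exact. For every other expectile, centered at its true value and scaled in any way, the error is never $o(n^{-\min(\alpha-1,\,1/\alpha)})$, and we construct distributions which attain this order. The largest possible exponent is therefore $0.618\ldots$, reached when $\alpha$ is the golden ratio. We characterize each polynomial rate in terms of the rate for the linearized estimator and the mass near the expectile. If the centering may be chosen freely as well, the best exponent is $\alpha-1$. For Student's $t$-distribution with the usual norming, the exponent is $\min(1-1/\alpha,\,2/\alpha-1)$.
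\end{abstract}

\section{Introduction}

The expectiles of \citet{newey} are asymmetric versions of the mean. They are used as risk measures because the upper ones are both coherent and elicitable \citep{bellini,ziegel}, and in this role they are often estimated from heavy-tailed data.

Let $Y$ have distribution function $F$ and a finite mean, and let $\tau\in(0,1)$. The $\tau$-expectile $\mu=\mu_\tau(F)$ is the unique zero of $x\mapsto E\,I_\tau(x,Y)$, where
\[
I_\tau(x,y)=\tau\,(y-x)^+-(1-\tau)\,(y-x)^- .
\]
The sample expectile is $\hat\mu_n=\mu_\tau(\hat F_n)$, where $\hat F_n$ is the empirical distribution function of i.i.d.\ copies $Y_1,\dots,Y_n$ of $Y$.

Suppose that $F$ is in the domain of attraction of a stable law of index $1<\alpha<2$ and has no atom at $\mu$. \citet[Corollaries 5 and 6]{hk} proved that $\hat\mu_n-\mu$, suitably scaled, then has a stable limit. They obtained this from an asymptotic linearization, and examined the quality of the approximation by simulation. For $\tau=1/2$ the approximation can be perfect, since a mean of stable variables is stable. Here we show that for every other level there is a rate which no such distribution can beat, and we find this rate. Throughout, $\tau\ne1/2$, and errors are measured in the Kolmogorov distance.

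In Section \ref{sec:order} we bound the error by three terms. One is the error for the linearized estimator, and the other two are caused by the linearization. If the limit has two heavy tails, the sum of the three gives the exact order of the largest error over sample sizes $\ge n$. In Section \ref{sec:poly} we characterize the polynomial rates, now without this restriction on the tails. It turns out that the error is never $o(n^{-\rho^*})$, where
\[
\rho^*=\min(\alpha-1,\ 1/\alpha)\le\frac{\sqrt5-1}{2}.
\]
In Section \ref{sec:sharp} we give, for every $\tau$ and every limit law, a distribution which attains the order $n^{-\rho^*}$. We also show that the best exponent becomes $\alpha-1$ if a centering other than $\mu$ is allowed. Section \ref{sec:student} treats the $t$-distribution, and Section \ref{sec:proofs} contains the proofs of the theorems.

For sums, rates of convergence to stable laws have been studied extensively; see \citet{christoph}, \citet{kuske} and \citet{chen}. The closest precedent is \citet{hall}, whose two-sided bounds for sums are the model for Theorem \ref{thm:order}. Later work on sample expectiles has addressed dependent data \citep{kz}, process convergence \citep{zh}, extreme levels \citep{dgs} and online estimation \citep{lee}. We know of no earlier upper or lower bound for the rate in the stable limit theorem for expectiles. We use the classical device of expressing the law of a monotone M-estimator through sums of scores \citep{huber}. Our lower bounds for the centering $\mu$ come from comparing the sample sizes $n$ and $2n$ by Jensen's inequality. In the critical case this leads to a constant regression equation, of the kind used to characterize the normal law \citep{klr}.

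\section{Rates of convergence for sample expectiles}

We work under the following assumption, which for $F$ is that of \citet[Corollary 5]{hk}.

\begin{itemize}
\item[(A)] $\tau\in(0,1)\setminus\{1/2\}$, $1<\alpha<2$, $P(Y=\mu)=0$, and
\[
P(\pm Y>y)=(c^\pm+o(1))\,y^{-\alpha}L(y),\qquad y\to\infty,
\]
where $L$ is slowly varying, $c^+,c^-\ge0$ and $c^++c^->0$.
\end{itemize}
Let $w(y)=\tau$ for $y>\mu$ and $w(y)=1-\tau$ for $y\le\mu$, and set
\begin{equation}\label{eq:lambda}
Z=I_\tau(\mu,Y)=w(Y)(Y-\mu),\qquad D=E\,w(Y),\qquad
\lambda=\frac{E[Z\,w(Y)]}{D}=\frac{(2\tau-1)\,EZ^+}{D}.
\end{equation}
The last equality holds because $EZ=0$, and it shows that $\lambda\ne0$. With $Z_k=I_\tau(\mu,Y_k)$, let $b_n>0$ be \emph{any} sequence for which
\[
S_n=b_n^{-1}(Z_1+\dots+Z_n)
\]
has a nondegenerate limit law $G$. Then $G$ is $\alpha$-stable with mean zero, and $b_n$ is regularly varying of index $1/\alpha$. Put
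\[
\eps_n=b_n/n,\qquad T_n=D\,(\hat\mu_n-\mu)/\eps_n .
\]
The theorem of Holzmann and Klar states that $T_n$ converges in law to $G$. By convergence of types, every positive scaling of $\hat\mu_n-\mu$ with a nondegenerate limit is of this form.

Write $d(V,V')=\sup_t|P(V\le t)-P(V'\le t)|$, let $X\sim G$, and define
\[
\Delta_n=d(T_n,X),\qquad \delta_n=d(S_n,X).
\]
Thus $\Delta_n$ is the error for the sample expectile, and $\delta_n$ is the error for its linearization, an ordinary sum. Constants $c,C>0$, and those implied by $O$ and $\asymp$, may depend on $F$, $\tau$ and the sequence $(b_n)$.

\subsection{The order of the approximation error}\label{sec:order}

The mass of $F$ near the expectile enters through
\[
p(x)=P(|Y-\mu|\le x),\qquad \omega_n=\sup_{t\ge1}\,t^{-\alpha}p(\eps_nt).
\]

\begin{theorem}\label{thm:order}
Assume (A). Then
\begin{equation}\label{eq:upper}
|\Delta_n-\delta_n|\le C\,(\omega_n+1/b_n).
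\end{equation}
If in addition $c^+>0$ and $c^->0$, then as $n\to\infty$,
\begin{equation}\label{eq:twosided}
\sup_{k\ge n}\Delta_k\ \asymp\ \sup_{k\ge n}\delta_k+\omega_n+1/b_n .
\end{equation}
\end{theorem}

The term $\omega_n$ comes from the curvature of $x\mapsto E\,I_\tau(x,Y)$. It is at least $c\,\eps_n^\alpha$, even if $F$ has no mass near $\mu$. The term $1/b_n$ comes from the covariance $D\lambda$ of the score $Z$ and its slope $w(Y)$. It is present however smooth $F$ may be. The main content of (\ref{eq:twosided}) is that no choice of $F$ makes the three effects cancel.

\subsection{Polynomial rates and their upper limit}\label{sec:poly}

The next result includes distributions with only one heavy tail.

\begin{theorem}\label{thm:poly}
Assume (A), and let $\rho^*=\min(\alpha-1,1/\alpha)$. Then
\begin{equation}\label{eq:barrier}
\limsup_{n\to\infty}\,n^{\rho^*}\Delta_n>0 .
\end{equation}
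Moreover, for $\rho>0$ we have $\Delta_n=O(n^{-\rho})$ if and only if all of the following hold:
\[
\text{(a)}\ \ \rho\le\rho^*,\qquad
\text{(b)}\ \ \delta_n=O(n^{-\rho}),\qquad
\text{(c)}\ \ p(x)=O\big(x^{\rho\alpha/(\alpha-1)}\big)\ \text{ as }x\downarrow0 .
\]
\end{theorem}

A positive density at the expectile lowers the limit further.

\begin{cor}
Assume (A) and $\liminf_{x\downarrow0}p(x)/x>0$. Then $\Delta_n=O(n^{-\rho})$ implies $\rho\le1-1/\alpha$. For all $\tau\neq 1/2$ and $1<\alpha<2$ there is such a distribution with $\Delta_n=O(n^{1/\alpha-1})$.
\end{cor}

\begin{proof}
The first claim is condition (c). For the second, take $Y=X^+/\tau-X^-/(1-\tau)$ and $b_n=n^{1/\alpha}$. Then $\mu=0$, $Z=X$, $\delta_n=0$ and $p(x)\asymp x$ as $x\downarrow0$. Since $1-1/\alpha\le\rho^*$, Theorem \ref{thm:poly} applies.
\end{proof}

\subsection{Sharpness and the effect of recentering}\label{sec:sharp}

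One may try to improve the approximation by a bias correction. The smallest error obtainable with deterministic centering and scaling is
\[
\Delta_n^\circ=\inf_{a>0,\ a'\in\R}d(a\hat\mu_n+a',X)\le\Delta_n .
\]

\begin{theorem}\label{thm:recenter}
Assume (A). Then $\Delta_n^\circ\ge c\,n\,P(|Y|>n)$ for all large $n$. In particular, $\Delta_n^\circ\ge n^{1-\alpha+o(1)}$, and $\Delta_n^\circ\ge c\,n^{1-\alpha}$ if $L$ is constant.
\end{theorem}

A single construction shows that both lower bounds are sharp.

\begin{theorem}\label{thm:example}
Let $\tau\in(0,1)\setminus\{1/2\}$, $1<\alpha<2$, and let $G$ be a nondegenerate $\alpha$-stable law with mean zero. There is an absolutely continuous $F$ which satisfies (A) with $L\equiv1$, has the limit law $G$ for $b_n=n^{1/\alpha}$, and for which
\begin{equation}\label{eq:example}
d\big(T_n+\lambda n^{-1/\alpha},\,X\big)=O(n^{1-\alpha}).
\end{equation}
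For this distribution, $\Delta_n\asymp n^{-\rho^*}$ and $\Delta_n^\circ\asymp n^{1-\alpha}$.
\end{theorem}

The shift in (\ref{eq:example}) amounts to adding $\lambda/(Dn)$ to $\hat\mu_n$. Thus recentering raises the best possible exponent exactly when $\alpha$ exceeds the golden ratio $(1+\sqrt5)/2$.

\section{An example: Student's $t$-distribution}\label{sec:student}

\begin{cor}\label{cor:student}
Let $F$ be the $t$-distribution with $\alpha\in(1,2)$ degrees of freedom, let $\tau\ne1/2$ and $b_n=n^{1/\alpha}$. Then
\[
\sup_{k\ge n}\Delta_k\asymp n^{-\min(1-1/\alpha,\ 2/\alpha-1)} .
\]
\end{cor}

\begin{proof}
We have $\omega_n\asymp\eps_n=n^{1/\alpha-1}$ and $1/b_n=o(\eps_n)$. By Theorem \ref{thm:order} it suffices to show that $\delta_n\asymp n^{1-2/\alpha}$. This is the familiar rate for sums, but we must check that its coefficient vanishes for no $\tau$.

Since $P(Y>a+y)=c^+y^{-\alpha}+O(y^{-\alpha-1})$, the integral
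\[
V(a)=2\int_0^\infty y\,\big[P(Y>a+y)-c^+y^{-\alpha}\big]\,dy
\]
converges absolutely. Let $e^{\Lambda}$ be the characteristic function of $G$. Partial integration and dominated convergence give
\begin{equation}\label{eq:pseudo}
\log Ee^{iuZ}=\Lambda(u)-\varsigma u^2/2+o(u^2)\quad(u\to0),\qquad
\varsigma=\tau^2V(\mu)+(1-\tau)^2V(-\mu).
\end{equation}
The density $f$ of $Y$ satisfies $((\alpha+y^2)f(y))'=-(\alpha-1)\,yf(y)$. Multiply this by $y-a$, integrate over $(a,a+M)$, and use
\[
\int_a^{a+M}(y-a)^2f(y)\,dy=\frac{\alpha c^+}{2-\alpha}M^{2-\alpha}+V(a)+o(1),\qquad M\to\infty .
\]
The terms in $M^{2-\alpha}$ cancel, leaving $(\alpha-2)V(a)=(\alpha+a^2)P(Y>a)+(3-\alpha)\,a\,E(Y-a)^+$. Since $\mu$ has the sign of $2\tau-1$,
\[
(\alpha-2)\,\varsigma=(\alpha+\mu^2)\,E\,w(Y)^2+(3-\alpha)\,\mu\,(2\tau-1)\,EZ^+>0 .
\]
Now (\ref{eq:pseudo}) and the smoothing inequality (\ref{eq:smoothing}) below, with $M=cb_n$, give $\delta_n=O(n^{1-2/\alpha})$. Conversely, take a Schwartz function $\Psi$ with compactly supported Fourier transform and $E\Psi''(X)\ne0$. By (\ref{eq:pseudo}) and Parseval's identity,
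\[
n^{2/\alpha-1}\big(E\Psi(S_n)-E\Psi(X)\big)\to\varsigma\,E\Psi''(X)/2\ne0,
\]
while $|E\Psi(S_n)-E\Psi(X)|\le\|\Psi'\|_1\,\delta_n$.
\end{proof}

In simulations with $n\le2000$, \citet[Section 3.1]{hk} observed that the approximation becomes better as $\alpha$ decreases through $1.8$, $1.5$ and $1.2$. The corresponding exponents are $1/9$, $1/3$ and $1/6$. Asymptotically, therefore, the trend reverses at $\alpha=3/2$, and the exponent tends to zero at both ends of the range.

\section{Proofs}\label{sec:proofs}

We use the following standard facts. The law $G$ has characteristic function $e^{\Lambda}$, where $\Lambda(su)=s^\alpha\Lambda(u)$ for $s>0$ and $\operatorname{Re}\Lambda(u)=-c|u|^\alpha$. Its density $g$ is smooth and positive, $g(t)\le C(1+|t|)^{-1-\alpha}$, and $tg'(t)$ is bounded. As $t\to\pm\infty$, $|t|^{1+\alpha}g(t)$ has a positive limit if $c^\pm>0$, and $g$ decays faster than any power if $c^\pm=0$ \citep{zolotarev}. Further, $nP(|Y|>b_n)$ has a positive finite limit. For Karamata's theorem, Potter's bounds and the uniform convergence theorem see \citet{bgt}.

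We also need two inequalities of Esseen \citep[Chapters 1 and 5]{petrov}. If $V_1,V_2$ have characteristic functions $f_1,f_2$, and $V_2$ has a density bounded by $K$, then for $u_0,M>0$,
\begin{align}
\sup_aP(a\le V_1\le a+1)&\le C(u_0)\int_{-u_0}^{u_0}|f_1(u)|\,du,\label{eq:conc}\\
d(V_1,V_2)&\le C\int_{-M}^M\frac{|f_1(u)-f_2(u)|}{|u|}\,du+\frac{CK}{M}.\label{eq:smoothing}
\end{align}

By a shift we may assume $\mu=0$. Replacing $(Y,\tau)$ by $(-Y,1-\tau)$ if necessary, we may also assume $\kappa:=1-2\tau>0$, so that $\lambda<0$. We have
\begin{equation}\label{eq:score}
I_\tau(x,y)=I_\tau(0,y)-\int_0^x\big(\tau+\kappa1_{\{y\le s\}}\big)\,ds .
\end{equation}
Therefore
\[
m(x):=-E\,I_\tau(x,Y)=Dx+\kappa\,r(x),\qquad r(x)=\int_0^x\big(F(s)-F(0)\big)\,ds .
\]
The function $m$ is convex with slopes in $[\tau,1]$, and $0\le r(x)\le|x|\,p(|x|)$. Define
\[
\phi_n(t)=m(\eps_nt/D)/\eps_n,\qquad U_n=\phi_n(T_n)=m(\hat\mu_n)/\eps_n .
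\]
Each $\phi_n$ is an increasing convex bijection of $\R$, and $\tau\le\phi_n(t)/t\le1/\tau$ for $t\neq0$. The bounds on $r$ and $g$ yield
\begin{equation}\label{eq:distortion}
0\le\phi_n(t)-t\le C\omega_n(1+|t|)^{1+\alpha},\qquad d(\phi_n(X),X)\le C\omega_n .
\end{equation}

The first two lemmas compare $U_n$ with the sum $S_n$.

\begin{lemma}\label{lem:compare}
Under (A), $d(U_n,S_n)\le C/b_n$.
\end{lemma}

\begin{proof}
Let $Z^x=I_\tau(x,Y)+m(x)$, let $f_x$ be its characteristic function, and let $W^x$ be the sum of the $n$ copies of $Z^x$ formed from the sample. Since $I_\tau(\cdot,y)$ is strictly decreasing, with $z=nm(x)$ we have
\[
\{U_n\le z/b_n\}=\{\hat\mu_n\le x\}=\{W^x\le z\},\qquad \{S_n\le z/b_n\}=\{W^0\le z\}.
\]
We must bound $|P(W^x\le z)-P(W^0\le z)|$ uniformly in $x\ne0$, and may assume $n\ge3$. Note that $|z|\ge\tau n|x|$.

The map $I_\tau(x,\cdot)$ has slopes in $[\tau,1]$, and $EZ^x=0$. Hence $|Z^x|\le|Y|+E|Y|$, and by (\ref{eq:score}) also $|Z^x-Z^0|\le|x|$. We have $f_x'(u)=iE[Z^x(e^{iuZ^x}-1)]$, and the derivative of $v\mapsto v(e^{iuv}-1)$ is bounded by $2|uv|$. It follows that
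\begin{equation}\label{eq:cf1}
|f_x'(u)-f_0'(u)|\le C|x||u|,\qquad |f_x(u)-f_0(u)|\le C|x|u^2 .
\end{equation}
Put $h(u)=P(|Y|>1/|u|)$. Since $1-\cos v\ge v^2/3$ for $|v|\le1$, Karamata's theorem gives, for all $x$ and $0<|u|\le u_0$ with $u_0$ small,
\begin{equation}\label{eq:cf2}
\begin{split}
1-|f_x(u)|^2&\ge c\,u^2E\big[(Y_1-Y_2)^2\,1_{\{|u(Y_1-Y_2)|\le1\}}\big]\ge c\,h(u),\\
|f_0'(u)|&\le E\big[|Z|\min(2,|uZ|)\big]\le C\,h(u)/|u| .
\end{split}
\end{equation}
Potter's bounds give $nh(u)\ge c\,b_n|u|$ for $1/b_n\le|u|\le u_0$, so that
\begin{equation}\label{eq:integral}
\int_{-u_0}^{u_0}\big(1+nh(u)\big)e^{-cnh(u)}\,du\le C/b_n .
\end{equation}
By (\ref{eq:conc}), $W^x$ lies in any given unit interval with probability at most $C/b_n$.

Let $\Theta$ be independent of the sample, with $E|\Theta|<\infty$ and with a characteristic function $\chi$ supported in $[-u_0,u_0]$. A density proportional to $(\sin(u_0y/4)/y)^4$ will do. By the preceding bound, adding $\Theta$ to $W^x$ or to $W^0$ changes the distribution function by at most $C/b_n$. Fourier inversion and one partial integration give
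\[
\big|P(W^x+\Theta\le z)-P(W^0+\Theta\le z)\big|
=\frac1{2\pi}\Big|\int e^{-iuz}q(u)\,du\Big|\le\frac1{|z|}\int|q'(u)|\,du,
\]
where $q(u)=\chi(u)(f_x^n(u)-f_0^n(u))/u$ and $q(0)=0$. By (\ref{eq:cf1}) and (\ref{eq:cf2}), for $0<|u|\le u_0$,
\begin{align*}
|f_x^n-f_0^n|&\le Cn|x|u^2e^{-cnh},\\
|(f_x^n-f_0^n)'|&\le n|f_x|^{n-1}|f_x'-f_0'|+n|f_0'|\,|f_x^{n-1}-f_0^{n-1}|\le Cn|x||u|(1+nh)e^{-cnh}.
\end{align*}
Thus $\int|q'|\le Cn|x|/b_n$ by (\ref{eq:integral}), and the claim follows from $|z|\ge\tau n|x|$.
\end{proof}

For uniformly bounded functions $K_n$ we write $K_n\rightharpoonup K$ if $\int\psi K_n\to\int\psi K$ for all $\psi\in L^1(\R)$. It is enough to check this for smooth $\psi$ with compact support.

\begin{lemma}\label{lem:weak}
Under (A), $b_n\big(P(U_n\le t)-P(S_n\le t)\big)\rightharpoonup-\lambda\,t\,g'(t)$.
\end{lemma}

\begin{proof}
Boundedness follows from Lemma \ref{lem:compare}. Let $\psi$ be smooth with compact support, and let $\Psi(t)=\int_t^\infty\psi$. We need the limit of $b_n(E\Psi(U_n)-E\Psi(S_n))$.

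By (\ref{eq:score}), the equation defining $\hat\mu_n$ reads $U_n+v_n(U_n)=S_n$, where
\[
v_n(t)=\frac1n\sum_{k=1}^n\xi_n(t,Y_k),\qquad
\xi_n(t,y)=\frac{\kappa}{\eps_n}\int_0^{m^{-1}(\eps_nt)}\big(1_{\{y\le s\}}-F(s)\big)\,ds .
\]
The function $v_n$ vanishes at $0$ and has Lipschitz constant at most $\eta_n=\|\hat F_n-F\|_\infty/\tau$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $E\eta_n^2=O(1/n)$, and hence $P(\eta_n>1/2)=O(1/n)$. If $\eta_n\le1/2$, then $U_n$ lies between $2S_n/3$ and $2S_n$, and
\[
|U_n-S_n|\le2\eta_n|S_n|,\qquad |U_n-S_n+v_n(S_n)|\le2\eta_n^2|S_n| .
\]
On this event $\Psi(U_n)-\Psi(S_n)$ and $\psi(S_n)$ vanish unless $|S_n|\le C$. Taylor's formula and exchangeability give
\[
E\Psi(U_n)-E\Psi(S_n)=E[\psi(S_n)v_n(S_n)]+O(1/n)=E\,\zeta_n(S_n,Y_1)+O(1/n),
\]
where $\zeta_n(t,y)=\psi(t)\xi_n(t,y)$. The variable $\tilde S_n=S_n-Z_1/b_n$ is independent of $Y_1$, so $E\zeta_n(\tilde S_n,Y_1)=0$. Consequently, with $\partial_t$ denoting the right derivative,
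\[
b_n\,E\,\zeta_n(S_n,Y_1)=E\Big[Z_1\int_0^1\partial_t\zeta_n\big(\tilde S_n+sZ_1/b_n,\,Y_1\big)\,ds\Big].
\]
The function $\partial_t\zeta_n$ is bounded uniformly in $n,t,y$. Since $F$ is continuous at $0$, for each $y\ne0$ it converges uniformly in $t$ to $(t\psi(t))'\,(w(y)/D-1)$. Condition on $Y_1$ and use that $\tilde S_n$ converges in law to $G$. By dominated convergence, the last display tends to
\[
E\big[Z\,(w(Y)/D-1)\big]\int(t\psi(t))'g(t)\,dt=-\lambda\int\psi(t)\,t\,g'(t)\,dt .
\]
As $b_n/n\to0$, the lemma follows.
\end{proof}

We now compare the sample sizes $n$ and $2n$. Let $X'$ and $S_n'$ be independent copies of $X$ and $S_n$. Let $G_2$ and $g_2$ be the distribution function and density of $X+X'$, which has the law of $2^{1/\alpha}X$. Put $s_n=b_{2n}/(2^{1/\alpha}b_n)$, so that $s_n\to1$, and
\[
A_n=\phi_n(X)+\phi_n(X'),\qquad
B_n=2\phi_n\Big(\frac{X+X'}2\Big),\qquad
\tilde B_n=2\phi_n\Big(s_n\frac{X+X'}2\Big).
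\]
By convexity, $A_n\ge B_n$. Since $(b_{2n}/b_n)\,\phi_{2n}(t)=2\phi_n(s_n2^{1/\alpha}t/2)$, we have the equalities in law
\begin{equation}\label{eq:doubling}
\frac{b_{2n}}{b_n}\,S_{2n}\stackrel{\mathcal L}{=}S_n+S_n',\qquad
\frac{b_{2n}}{b_n}\,\phi_{2n}(X)\stackrel{\mathcal L}{=}\tilde B_n .
\end{equation}

\begin{lemma}\label{lem:jensen}
Assume (A), and let $e_n=\Delta_n+\Delta_{2n}+1/b_n$. Then
\[
|s_n-1|+p(\eps_n)+\eps_n^\alpha\le Ce_n .
\]
If $c^+>0$ and $c^->0$, then also $\omega_n\le Ce_n$.
\end{lemma}

\begin{proof}
We have $d(U_n,\phi_n(X))=\Delta_n$, so $d(S_n,\phi_n(X))\le\Delta_n+C/b_n$ by Lemma \ref{lem:compare}. The distance $d$ is scale invariant and subadditive for independent sums. Hence (\ref{eq:doubling}) gives $d(A_n,\tilde B_n)\le Ce_n$. For $y=2\phi_n(t/2)$,
\[
P(\tilde B_n\le y)-P(A_n\le y)=P(B_n\le y<A_n)+\big[G_2(t/s_n)-G_2(t)\big].
\]
For one of the values $t=\pm1$ the bracket is at least $c|s_n-1|$, so $|s_n-1|\le Ce_n$. For all $t$ its absolute value is at most $C|s_n-1|$. Therefore
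\begin{equation}\label{eq:gap}
\sup_yP(B_n\le y<A_n)\le Ce_n .
\end{equation}

The second derivative of $r$ is the measure $dF$. Thus, for $X<X'$,
\[
A_n-B_n=\frac{\kappa}{\eps_n}\int\Big(\min\big(y-\eps_nX/D,\ \eps_nX'/D-y\big)\Big)^+dF(y).
\]
Let $J_1=[-\eps_n,\eps_n]$, and $J_t=(\eps_nt/2,\eps_nt]$ for $t=2,4,8,\dots$. On the event
\[
\Omega_t=\{-3\le X\le-2,\ 2t\le X'\le3t\}
\]
the integrand is at least $\eps_nt/2$ on $J_t$, and $|A_n|,|B_n|\le Ct$. Integrating (\ref{eq:gap}) over $|y|\le Ct$, we obtain
\[
Ct\,e_n\ge E\big[(A_n-B_n)1_{\Omega_t}\big]\ge\frac{\kappa t}2\,P(Y\in J_t)\,P(\Omega_t).
\]
For $t=1$ this gives $p(\eps_n)\le Ce_n$. If $c^+>0$, then $P(\Omega_t)\ge ct^{-\alpha}$, and summing a geometric series yields
\[
P(0<Y\le\eps_nt)\le Ce_nt^\alpha\qquad\text{for all }t\ge1 .
\]
If $c^->0$, the reflected intervals and events give the same bound for $P(-\eps_nt\le Y<0)$. When both hold, $\omega_n\le Ce_n$. At least one of them always holds, and taking $t=x/\eps_n$ in it, with $x$ large and fixed, gives $\eps_n^\alpha\le Ce_n$.
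\end{proof}

It remains to exclude that the curvature cancels the term in Lemma \ref{lem:weak}.

\begin{lemma}\label{lem:rigid}
Under (A), there is no sequence of integers $n\to\infty$ along which $\omega_n=O(1/b_n)$ and $b_n\Delta_{kn}\to0$ for every $k\in\N$.
\end{lemma}

\begin{proof}
Suppose there is one. The functions
\[
R_n(t)=b_n(\phi_n(t)-t)=\kappa\,n\,r(\eps_nt/D)
\]
are convex, and $0\le R_n(t)\le C(1+|t|)^{1+\alpha}$ by (\ref{eq:distortion}). By Lemma \ref{lem:jensen}, $b_n(s_n-1)$ is bounded. After passing to a subsequence, $R_n\to R$ locally uniformly and $b_n(s_n-1)\to\sigma\in\R$. Put
\[
\Gamma(x,x')=R(x)+R(x')-2R\big((x+x')/2\big)\ge0 .
\]
We compute the limit of $b_n(P(\tilde B_n\le y)-P(A_n\le y))$ in two ways. Both use the following observation. If $K_n\rightharpoonup K$ and the probability measures $P_n$ converge weakly to $G$, then $K_n*P_n\rightharpoonup K*g$. Indeed, for $\psi\in L^1$ translation is continuous in $L^1$, so $\int\psi(\cdot+s)\,dP_n(s)$ converges in $L^1$.

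First, Lemma \ref{lem:weak} and $b_n\Delta_n\to0$ give
\[
K_n(t):=b_n\big(P(\phi_n(X)\le t)-P(S_n\le t)\big)\rightharpoonup-\lambda\,tg'(t),
\]
and the same holds for $K_{2n}$. By symmetry $((tg)*g)(y)=yg_2(y)/2$, and differentiation gives $2((tg')*g)(y)=yg_2'(y)-g_2(y)$. Convolving $K_n$ with the sum of the laws of $\phi_n(X)$ and $S_n$, we find
\[
b_n\big(P(A_n\le y)-P(S_n+S_n'\le y)\big)\rightharpoonup-\lambda\big(yg_2'(y)-g_2(y)\big).
\]
By (\ref{eq:doubling}),
\[
b_n\big(P(\tilde B_n\le y)-P(S_n+S_n'\le y)\big)=\frac{b_n}{b_{2n}}K_{2n}\Big(\frac{b_n}{b_{2n}}\,y\Big)\rightharpoonup-\lambda\,yg_2'(y).
\]
The required limit is the difference of these two, which is $-\lambda g_2=|\lambda|\,g_2$.

Second, $b_n(P(\phi_n(X)\le t)-G(t))$ is bounded by (\ref{eq:distortion}) and converges pointwise to $-g(t)R(t)$. The same convolution argument gives $b_n(P(A_n\le\cdot)-G_2)\rightharpoonup-2\,(gR)*g$. Moreover, locally uniformly in $y$,
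\[
b_n\big(P(\tilde B_n\le y)-G_2(y)\big)=b_n\Big(G_2\big(2\phi_n^{-1}(y/2)/s_n\big)-G_2(y)\Big)\to-g_2(y)\big(2R(y/2)+\sigma y\big).
\]
Comparing the two limits, which are continuous functions, we get for all $y$
\begin{equation}\label{eq:regression}
2\big((gR)*g\big)(y)-2g_2(y)R(y/2)=\big(|\lambda|+\sigma y\big)\,g_2(y).
\end{equation}
The left side equals $\int\Gamma(x,y-x)g(x)g(y-x)\,dx\ge0$, so $\sigma=0$. Thus $\Gamma(X,X')$ has constant regression on $X+X'$, and in particular $E\,\Gamma(X,X')=|\lambda|$.

Fix $k\ge2$. Since $\eps_{kn}/\eps_n\to k^{1/\alpha-1}<1$, eventually $\omega_{kn}\le\omega_n$. So the sequence $kn$ satisfies the same hypotheses, and
\[
R_{kn}(t)=k\,R_n(t\,\eps_{kn}/\eps_n)\to k\,R(k^{1/\alpha-1}t).
\]
Applying what we have just proved to this sequence gives
\begin{equation}\label{eq:allk}
k\,E\,\Gamma\big(k^{1/\alpha-1}X,\ k^{1/\alpha-1}X'\big)=|\lambda|,\qquad k\in\N .
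\end{equation}

Suppose that $c^+>0$ and that $R$ is not affine on $[0,\infty)$. Then $\Gamma\ge c$ on a neighborhood of some point $(0,x)$ with $x>0$. For large $k$, the pair in (\ref{eq:allk}) lies in this neighborhood with probability at least $ck^{1-\alpha}$. The left side of (\ref{eq:allk}) is then at least $ck^{2-\alpha}$, which is unbounded. Hence $R$ is affine on $[0,\infty)$ if $c^+>0$. Likewise it is affine on $(-\infty,0]$ if $c^->0$.

Since $R$ grows at most polynomially on any remaining half-line, $gR$ is integrable. The Fourier transforms of $(gR)*g$ and $g_2$ are therefore $O(e^{-c|u|^\alpha})$, and as $\alpha>1$, both functions are entire. By (\ref{eq:regression}) and $g_2>0$, the function $R$ is real analytic. It is affine on a half-line, hence on $\R$. Then $\Gamma=0$, which contradicts $\lambda\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Since $\Delta_n=d(U_n,\phi_n(X))$, the triangle inequality gives
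\[
|\Delta_n-\delta_n|\le d(U_n,S_n)+d(\phi_n(X),X).
\]
So (\ref{eq:upper}) follows from Lemma \ref{lem:compare} and (\ref{eq:distortion}). By regular variation, $\eps_k\le C\eps_n$ and $b_k\ge cb_n$ for $k\ge n$, and thus $\omega_k+1/b_k\le C(\omega_n+1/b_n)$. Writing $\bar\Delta_n=\sup_{k\ge n}\Delta_k$, we conclude that
\begin{equation}\label{eq:envelope}
\big|\bar\Delta_n-\sup_{k\ge n}\delta_k\big|\le C(\omega_n+1/b_n).
\end{equation}
Now let $c^+,c^->0$. By Lemma \ref{lem:jensen}, $\omega_n\le C(\bar\Delta_n+1/b_n)$. A subsequence with $b_n\bar\Delta_n\to0$ would therefore contradict Lemma \ref{lem:rigid}. Hence $1/b_n\le C\bar\Delta_n$ for large $n$, and then also $\omega_n\le C\bar\Delta_n$. Together with (\ref{eq:envelope}) this proves (\ref{eq:twosided}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We begin with two observations.

First, if $\Delta_n$ or $\delta_n$ decays at some polynomial rate, then $b_n\asymp n^{1/\alpha}$. Indeed, $|s_n-1|$ then decays polynomially. For $\Delta_n$ this follows from Lemma \ref{lem:jensen}, and for $\delta_n$ from
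\[
c\,|s_n-1|\le d\big(s_n(X+X'),\,X+X'\big)\le2\delta_n+\delta_{2n}.
\]
So $\prod_js_{2^j}$ converges, and $b_nn^{-1/\alpha}$ has a positive finite limit along the powers of two. By the uniform convergence theorem, the whole sequence has this limit.

Second, suppose that $b_n\asymp n^{1/\alpha}$ and $\rho\le\rho^*$, and put $\beta=\rho\alpha/(\alpha-1)$. Then $\beta\le\alpha$, $\eps_n^\beta\asymp n^{-\rho}$ and $1/b_n=O(n^{-\rho})$. Since $p$ is monotone and bounded,
\begin{equation}\label{eq:equiv}
p(\eps_n)=O(n^{-\rho})\iff\text{(c)}\iff\omega_n=O(n^{-\rho}).
\end{equation}

To prove (\ref{eq:barrier}), suppose that $\Delta_n=o(n^{-\rho^*})$, so that $b_n\asymp n^{1/\alpha}$. If $\alpha-1<1/\alpha$, then $e_n=o(\eps_n^\alpha)$, which contradicts Lemma \ref{lem:jensen}. Otherwise $\rho^*=1/\alpha$ and $e_n=O(1/b_n)$. Then Lemma \ref{lem:jensen} and (\ref{eq:equiv}) give $\omega_n=O(1/b_n)$, which contradicts Lemma \ref{lem:rigid}.

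If (a)--(c) hold, then $\Delta_n=O(n^{-\rho})$ by the two observations and (\ref{eq:upper}). Conversely, let $\Delta_n=O(n^{-\rho})$. Then (a) follows from (\ref{eq:barrier}), and so $e_n=O(n^{-\rho})$. Lemma \ref{lem:jensen} and (\ref{eq:equiv}) give (c) and $\omega_n=O(n^{-\rho})$. Finally, (\ref{eq:upper}) gives (b).
\end{proof}

For Theorem \ref{thm:recenter} we use a large deviation result which goes back to \citet{heyde}. The one-sided form below is contained in \citet[Theorem 2.1]{berger}.

\medskip\noindent
{\bf Theorem.} Let $V,V_1,V_2,\dots$ be i.i.d.\ with mean zero. Suppose that $P(|V|>y)$ is regularly varying of index $-\alpha\in(-2,-1)$ and that $P(V>y)/P(|V|>y)$ has a positive limit. Then $P(V_1+\dots+V_n>nx)\sim nP(V>nx)$ for every $x>0$.

\begin{proof}[Proof of Theorem \ref{thm:recenter}]
Let $c^+>0$; if $c^+=0$, use the left tail in the same way. For fixed $x>0$, the variable $Z^x$ from Lemma \ref{lem:compare} satisfies $P(Z^x>y)\sim P(Z>y)$. Therefore
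\begin{equation}\label{eq:ld}
P(\hat\mu_n>x)=P\big(W^x>nm(x)\big)\sim m(x)^{-\alpha}\,nP(Z>n).
\end{equation}
If the theorem fails, there are $a_n>0$ and $a_n'$ with $d(a_n\hat\mu_n+a_n',X)=o(nP(Z>n))$ along a subsequence. By convergence of types, $a_n\to\infty$ and $a_n'\to0$ along it. Hence (\ref{eq:ld}) is asymptotically equivalent to
\[
1-G(a_nx+a_n')\sim x^{-\alpha}\big(1-G(a_n)\big)
\]
for every $x>0$. This forces $m(x)/x$ to be constant on $(0,\infty)$. But $m(x)/x$ tends to $D$ as $x\downarrow0$ and to $1-\tau>D$ as $x\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
{\sl Step 1: the distribution.} We construct an absolutely continuous $Z$, without mass near $0$, whose characteristic function satisfies
\begin{equation}\label{eq:target}
f(u)=1+e^{i\alpha\lambda u}\Lambda(u)+O(u^4),\qquad u\to0,
\end{equation}
with an entire remainder. Here $\lambda=(2\tau-1)EZ^+/D$ and $D=\tau P(Z>0)+(1-\tau)P(Z<0)$ depend on $Z$ itself.

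Write $\Lambda(u)=\int(e^{iuz}-1-iuz)\,\nu(dz)$, where $\nu$ is the L\'evy measure of $G$. For $|\gamma|\le1/2$, let $\nu_\gamma$ be the restriction of $\nu$ to $\{|z|>1\}$, shifted by $\gamma$. The function
\[
e^{i\gamma u}\Lambda(u)-\int e^{iuz}\,\nu_\gamma(dz)=\sum_{j\ge0}a_j(\gamma)\frac{(iu)^j}{j!}
\]
is entire. Its coefficients $a_j(\gamma)$ are real and continuous in $\gamma$, and $a_2(0)=\int_{|z|\le1}z^2\,\nu(dz)>0$.

For large $M$, the point $(a_1(0),a_3(0))/a_2(0)$ is interior to the parallelogram with vertices $(1/z,z)$, $z\in\{\pm M,\pm1/M\}$. Hence $(a_1(0),a_2(0),a_3(0))$ is a combination, with strictly positive coefficients, of the four vectors $(z,z^2,z^3)$, and these span $\R^3$. Both properties persist if we replace these vectors by the moment vectors of the uniform laws $\pi_1,\dots,\pi_4$ on sufficiently short intervals around the four points.

For small $\theta>0$, let $\pi_0$ be uniform on $[\theta^2,2\theta^2]$, and consider
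\[
Q=\theta\nu_\gamma+\theta\sum_{l=1}^4x_l\pi_l+\Big(1-\theta\nu_\gamma(\R)-\theta\sum_{l=1}^4x_l\Big)\pi_0 .
\]
We require that $Q-\theta\nu_\gamma$ has $j$-th moment $\theta a_j(\gamma)$ for $j=1,2,3$. After division by $\theta$, this is a linear system for $x_1,\dots,x_4$. As $(\gamma,\theta)\to(0,0)$, it converges to the system above, which has rank three and a strictly positive solution. So for some $\gamma_0>0$ it has a positive bounded solution, continuous in $\gamma$, whenever $|\gamma|\le\gamma_0$ and $\theta$ is small. Then $Q$ is a probability measure with characteristic function $1+\theta e^{i\gamma u}\Lambda(u)+O(u^4)$.

The value $\lambda(\gamma)$ belonging to $Q$ is continuous in $\gamma$, and $|\lambda(\gamma)|\le C\theta$. Fix $\theta$ so small that $\gamma\mapsto\alpha\lambda(\gamma)$ maps $[-\gamma_0,\gamma_0]$ into itself, and let $\gamma$ be a fixed point. Let $Z$ be $\theta^{-1/\alpha}$ times a variable with law $Q$. This rescaling multiplies both $\gamma$ and $\lambda$ by $\theta^{-1/\alpha}$, so (\ref{eq:target}) holds. In particular $EZ=0$, and
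\begin{equation}\label{eq:logf}
\log f(v)=\Lambda(v)(1+i\alpha\lambda v)+O(|v|^{2\alpha}),\qquad vf'(v)=\alpha\Lambda(v)+O(|v|^{1+\alpha}).
\end{equation}
Set $Y=Z^+/\tau-Z^-/(1-\tau)$ and $b_n=n^{1/\alpha}$. Then $\mu=0$, $I_\tau(0,Y)=Z$, (A) holds with $L\equiv1$, and $S_n$ has the limit law $G$. Also, $Y$ has no mass in some interval $[-x_0,x_0]$.

\medskip
{\sl Step 2: reduction to a ratio.} Let
\[
\xi=\frac1{nD}\sum_{k=1}^nw(Y_k)-1,\qquad \tilde T_n=\frac{S_n}{1+\xi}.
\]
For $|x|\le x_0$ we have $I_\tau(x,Y_k)=Z_k-x\,w(Y_k)$. Hence $T_n=\tilde T_n$ whenever $|\tilde T_n|\le Dx_0/\eps_n$. We shall prove
\begin{equation}\label{eq:ratio}
d(\tilde T_n,\ X-\lambda/b_n)=O(1/n).
\end{equation}
Then $P(T_n\ne\tilde T_n)=O(\eps_n^\alpha+1/n)=O(n^{1-\alpha})$, and (\ref{eq:example}) follows.

\medskip
{\sl Step 3: proof of (\ref{eq:ratio}).} Let $N$ be the number of positive $Z_k$. Then $\xi$ is a function of $N$, $E\xi^2=O(1/n)$, and
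\[
H(u):=E[e^{iuS_n}\mid N]=f_+(u/b_n)^N f_-(u/b_n)^{n-N},
\]
where $f_\pm$ is the characteristic function of $Z$ given $\pm Z>0$. Let $\mu_\pm$ be the corresponding conditional means. By construction, $f_\pm(v)$ is an entire function plus $e^{i\alpha\lambda v}$ times a positively homogeneous function of degree $\alpha$. At least one of the two conditional laws has a power tail. So for some small $v_0$ and $0<|v|\le v_0$,
\[
\Big|\frac{d^j}{dv^j}\big(\log f_\pm(v)-i\mu_\pm v\big)\Big|\le C|v|^{\alpha-j}\quad(j=0,1,2),\qquad |f_+(v)f_-(v)|\le e^{-c|v|^\alpha}.
\]
Let $\Omega=\{|N-EN|\le b_n\}$. By Hoeffding's inequality, $P(\Omega^c)$ decays faster than any power of $n$. On $\Omega$, for large $n$, we have $\min(N,n-N)\ge cn$, $|\xi|\le1/2$ and $E[S_n\mid N]=O(1)$. Consequently, on $\Omega$,
\[
|uH'(u)|+|u^2H''(u)|\le C|u|e^{-c|u|^\alpha},\qquad 0<|u|\le v_0b_n .
\]

Let $0<|u|\le v_0b_n/2$. By Taylor's formula, $H(u/(1+\xi))-H(u)+\xi uH'(u)$ is $O(\xi^2|u|e^{-c|u|^\alpha})$ on $\Omega$. Off $\Omega$ it is $O(n|u|)$, because $|H'|\le Cn$ and $\tau\le1+\xi\le1/\tau$. Taking expectations,
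\begin{equation}\label{eq:cfratio}
Ee^{iu\tilde T_n}=f(u/b_n)^n-u\frac{d}{du}E\big[\xi e^{iuS_n}\big]+O(\varrho_n(u)),\qquad
\varrho_n(u)=|u|\big(n^{-1}e^{-c|u|^\alpha}+n^{-3}\big).
\end{equation}
By exchangeability,
\[
E[\xi e^{iuS_n}]=\ell(u/b_n)\,f(u/b_n)^{n-1},\qquad \ell(v)=E\big[(w(Y)/D-1)e^{ivZ}\big].
\]
Both $\ell(v)$ and $v\ell'(v)$ equal $i\lambda v+O(|v|^\alpha)$. Using (\ref{eq:logf}) and $b_n^{-2}\le1/n$, and decreasing $c$ if necessary, we obtain
\begin{align*}
f(u/b_n)^n&=e^{\Lambda(u)}\Big(1+\frac{i\lambda u}{b_n}\,\alpha\Lambda(u)\Big)+O(\varrho_n(u)),\\
u\frac{d}{du}E\big[\xi e^{iuS_n}\big]&=e^{\Lambda(u)}\,\frac{i\lambda u}{b_n}\big(1+\alpha\Lambda(u)\big)+O(\varrho_n(u)).
\end{align*}
The terms containing $\alpha\Lambda(u)$ cancel in (\ref{eq:cfratio}), which is the purpose of the fixed point in Step 1. Thus
\[
Ee^{iu\tilde T_n}=e^{\Lambda(u)-i\lambda u/b_n}+O(\varrho_n(u)),\qquad |u|\le v_0b_n/2 .
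\]
For $|u|>v_0b_n/2$, both characteristic functions are $O(n^{-3})$. Indeed, by absolute continuity $|f_\pm|$ is bounded away from $1$ outside every neighborhood of $0$. Now (\ref{eq:smoothing}) with $M=n$ gives (\ref{eq:ratio}).

\medskip
Finally, (\ref{eq:example}) and Theorem \ref{thm:recenter} give $\Delta_n^\circ\asymp n^{1-\alpha}$. By (\ref{eq:example}) we also have
\[
\Delta_n=d(X-\lambda n^{-1/\alpha},X)+O(n^{1-\alpha}),
\]
where the first term is of exact order $n^{-1/\alpha}$ because $\lambda\ne0$. Together with $\Delta_n\ge\Delta_n^\circ$, this shows $\Delta_n\asymp n^{-\rho^*}$.
\end{proof}

\end{document}
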